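# Approximating MAX-3-SAT with Cardinality Constraint: Ratio 4/5 − ε and Unique Games Hardness below 7/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAX-3-SAT can be approximated with ratio 7/8, and this is best possible unless P=NP. We show that, under the Unique Games Conjecture, prescribing the fraction of true variables makes the problem strictly harder. For every rational fraction in (0,1), the ratio 0.874 is then NP-hard to beat, and for fractions up to 3/8, so is the ratio 0.855. Clauses may be repeated in these instances. The result includes the fraction 1/2, at which the constraint is known to cost nothing for MAX-2-SAT. On the algorithmic side, we give for every fixed ε > 0 a randomized polynomial-time algorithm with ratio 4/5 − ε for any prescribed number of true variables. The best earlier guarantee that we know of is 19/27 − ε ≈ 0.703.

## 1 Introduction and Preliminaries

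Satisfying as many clauses of length at most three as possible is one of the few problems whose approximability is known exactly. Karloff and Zwick [KZ, Z] achieve the ratio 7/8, and Håstad [Ha] proved that any larger ratio would imply P=NP. We ask what remains of this picture when exactly $T$ variables have to be true.

For clauses of unbounded length, such a cardinality constraint lowers the optimal ratio to $1-1/e$, see Sviridenko [Sv] and Feige [F]. Sviridenko asked what can be done for clauses of bounded length $k$. For $k=2$, Bläser and Manthey [BM] obtained 0.6603. Hofmeister [Ho] obtained 3/4 asymptotically, and he proposed two directions for further work: longer clauses and semidefinite programming.

The case $k=2$ is now well understood. Raghavendra and Tan [RT] achieve about 0.929 by semidefinite programming, and Austrin and Stanković [AuS] proved a numerically matching bound under the Unique Games Conjecture (UGC). For $T=n/2$, Austrin, Benabbas and Georgiou [ABG] achieve the same ratio, about 0.940, as without the constraint.

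Much less is known for $k=3$. Linear programming gives $19/27-\varepsilon$, see Bläser, Heynen and Manthey [BHM] and, for positive clauses, Ageev and Sviridenko [AgS]. The strongest hardness bound that we know of is Håstad's 7/8, which Cohen-Addad, Karthik and Lee [CKL] extended to positive clauses. This leaves open whether the constraint makes the problem any harder. Questions of this kind are raised in [AuS]. For the related case of MAX BISECTION, see Brakensiek, Huang, Potechin and Zwick [BHPZ1].

**Definition 1.** *For $a\in\{0,1\}^n$, let $\#a$ be its number of ones. A clause is positive if none of its variables is negated.*

**Input:** A list of $m$ clauses of length at most 3 on $n$ variables, and an integer $0\le T\le n$. We call $T/n$ the *density*.

**Problem MAX-3-SATCC:** Among the assignments $a$ with $\#a=T$, find one that maximizes the number of satisfied clauses. This maximum is denoted by $OPT$.

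Unlike [Ho], we allow a clause to occur several times. Our hardness proofs use this freedom.

We prove two results.

- Under UGC, at every fixed rational density in $(0,1)$, it is NP-hard to tell almost satisfiable instances from instances with $OPT\le 0.874\,m$. At densities up to 3/8, the bound improves to $0.855\,m$ (Theorem 2).
- For every fixed $\varepsilon>0$ and all $T$, a randomized polynomial-time algorithm satisfies at least $(4/5-\varepsilon)\cdot OPT$ clauses in expectation (Theorem 1).

At densities up to 1/2, the hard instances have only positive clauses. Both results therefore apply to maximum coverage when every element lies in at most three sets. A proof of UGC has recently been announced [OAI]. We keep it as an explicit hypothesis.

Both results come from rounding correlated Gaussian variables at thresholds. This rounding, and the conditioning which precedes it, are those of [RT] (see also [BRS]). What is new on the algorithmic side is the analysis for three literals.

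The reduction follows the pattern of [KKMO, AuS]. It needs an inequality which says that threshold rounding is optimal for three *negatively* correlated inputs. Borell's theorem [B] covers two inputs, and Neeman [N] treats several inputs with nonnegative correlations. We use the method of [MN, N] with the opposite sign, in the discrete form due to De, Mossel and Neeman [DMN]. Distributions in which either one literal or all literals are true, combined with unit clauses, were used for longer clauses without a cardinality constraint in [HZ, BHPZ2].

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $g$ be a centered Gaussian vector with unit variances and correlations $\rho_{ij}$, and let $F(t)=\Pr[g_i\le t_i\text{ for all }i]$. We use two classical facts.

- *Slepian's inequality* [Sl]: Increasing correlations decreases neither $F(t)$ nor $\Pr[g_i>t_i\text{ for all }i]$.
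- *Plackett's identity* [P]: For a nonsingular correlation matrix and $i\ne j$, we have $\partial F/\partial\rho_{ij}=\partial^2F/\partial t_i\partial t_j$.

## 2 Local Distributions and Threshold Rounding

Let $\ell_1,\ell_2,\dots$ be random bits. Put $p_i=\Pr[\ell_i=1]$ and $q_i=1-p_i$, and let $c_{ij}$ and $\rho_{ij}$ be their covariances and correlations. A constant bit is given correlation 0 with all others.

*Threshold rounding* draws standard Gaussians $g_i$ with correlations $\rho_{ij}$ and sets $\ell_i'=1$ if and only if $g_i>t_i:=\Phi^{-1}(q_i)$. It preserves every $p_i$, and it commutes with negating bits. Let $c'_{ij}$ be the covariances of the rounded bits, and define the *loss* of a pair as

$$L_{ij}:=\Pr[\ell_i'=\ell_j'=1]-\Pr[\ell_i=\ell_j=1]=c'_{ij}-c_{ij}.$$

We drop the indices when only one pair is considered.

**Lemma 1.** *For two random bits, with $\omega:=\sqrt{p_1q_1p_2q_2}$, the following holds:*

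*a) $|c'|\le|c|$.*

*b) If $c\ge0$, then $L\le 0$. If in addition $\rho^2\le4/5$, then $L\le-c/5$.*

*c) If $c\le 0$, then $L\le|c|\,(1-\tfrac52\omega)$.*

*Proof.* We may assume $c\ne0$. The Hermite expansion gives $c'=\sum_{k\ge1}\rho^kf_k(t_1)f_k(t_2)$ with $\sum_k f_k(t_i)^2=p_iq_i$. Hence a) follows from the Cauchy–Schwarz inequality.

With $s=|t_1+t_2|/2$ and $d=|t_1-t_2|/2$, Plackett's identity gives

$$c'=\frac1{2\pi}\int_0^\rho \exp\Big(-\frac{s^2}{1+x}-\frac{d^2}{1-x}\Big)\frac{dx}{\sqrt{1-x^2}}.\tag{1}$$

For b), suppose first that $t_1=t_2$. Then the exponential factor is nondecreasing in $x$, and (1) equals $\omega$ at $\rho=1$. Thus $c'\le\frac2\pi\,\omega\arcsin\rho$. By Cauchy–Schwarz in the Hermite expansion, this bound extends to $t_1\neq t_2$. Since $c=\rho\omega$, and $\frac2\pi\arcsin\rho\le0.79\rho$ for $0\le\rho\le\sqrt{4/5}$, we obtain b).

For c), define $G$ by $4\Phi(t)\Phi(-t)=e^{-t^2/2-G(t)}$. Take $t_1=t_2=t$ and $\rho=1$ in (1), and substitute $x=(1-w^2)/(1+w^2)$. This shows that $e^{-G(t)}=E[e^{-zW^2}]$, where $z=t^2/2$ and $W$ has density $\frac4{\pi(1+w^2)}$ on $[0,1]$. So $G$ increases with $z$, and

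$$G\ge 1-e^{-G}\ge \Big(\frac4\pi-1\Big)z-\Big(1-\frac8{3\pi}\Big)\frac{z^2}2\ge0.23z\quad\text{for }z\le0.56 .$$

Consequently,

$$G(t_1)+G(t_2)\ge0.23\min\{s^2,0.56\}.\tag{2}$$

Put $r=|\rho|$. The odd function $\Lambda(t)=\ln(\Phi(t)/\Phi(-t))$ has derivative $4\varphi(0)e^{G(t)}\ge1.59$. Since $|c|\le\min\{p_1p_2,q_1q_2\}$, we have

$$r\le e^{-|\Lambda(t_1)+\Lambda(t_2)|/2}\le e^{-1.59s}.$$

We use $(1-x^2)^{-1/2}\ge e^{x^2/2}$ in (1), and then Jensen's inequality:

$$-c'\ge\frac{e^{-(t_1^2+t_2^2)/2}}{2\pi}\int_0^r e^{\frac{x^2}2-\frac{s^2x}{1-x}}dx\ \ge\ \frac8\pi\,\omega^2r\;e^{G(t_1)+G(t_2)+r^2/6-B}.$$

Here $B=s^2r/(2-2r)$, with $B=0$ if $s=0$. From $1-r\ge\sqrt r\,\ln(1/r)$ we get $B\le s\sqrt r/3.18$. This yields the two bounds

$$B\le0.23s^2+0.108r\le0.23s^2+r^2/6+0.018,$$
$$B\le se^{-0.795s}/3.18\le0.146\le0.23\cdot0.56+0.018 .$$

By (2), the exponent above is at least $-0.018$. As $\frac8\pi e^{-0.018}>\frac52$, we have $-c'\ge\frac52\omega|c|$, which is c). □

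We now turn to a clause with three literals. Shorter clauses are included by adding bits that are constantly 0.

**Lemma 2.** *For any three random bits,*

$$\Pr[\ell_1'\vee\ell_2'\vee\ell_3']\ \ge\ \tfrac45\,\Pr[\ell_1\vee\ell_2\vee\ell_3].$$

*Proof.* Call the two probabilities $U'$ and $U$, and put $h=U/5$. Assume for a contradiction that $U-U'>h$.

Let $a_k$ be the probability that only $\ell_k$ is 1, let $b_{ij}$ be the probability that exactly $\ell_i$ and $\ell_j$ are 1, and let $\delta$ be the probability that all three are 1. Put $b=\sum b_{ij}$ and $Z=\Pr[\ell_1'=\ell_2'=\ell_3'=1]$. Inclusion–exclusion gives

$$h<U-U'=\delta+L_{12}+L_{13}+L_{23}-Z.\tag{3}$$

For $\{i,j,k\}=\{1,2,3\}$, we also have $U'\ge\Pr[\ell_i'\vee\ell_j']=U-a_k-L_{ij}$. Hence

$$a_k+L_{ij}>h.\tag{4}$$

We first collect some facts about a pair $i,j$ with $K:=-c_{ij}\ge0$. Let $x\ge\delta$ be the probability that both bits are 1, and let $y=1-U+a_k$ be the probability that both are 0. Then $p_ip_j=x+K$ and $q_iq_j=y+K$. Moreover, $K+xy$ is the product of the probabilities of the two remaining outcomes. Together with (4), this gives

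$$\omega^2=(x+K)(y+K),\qquad K\le\frac{(1-x-y)^2}4-xy,\qquad y+L>1-4h\ge h.\tag{5}$$

By Lemma 1c), $L\le K\le U^2/4$. Since $\omega\ge K$, also $L\le K(1-\frac52K)\le\frac1{10}$. These two bounds imply $L\le h$.

If $L>0$, we put $\theta=K/L\ge1$. Lemma 1c) then reads

$$\omega\le0.4\,(1-1/\theta).\tag{6}$$

*Claim. If $L>0$, $U\ge1/4$ and $x>h-2L$, then $\theta>2$.*

Indeed, $\theta\le2$ would give $x+K\ge\frac\theta2(x+2L)>\theta h/2$, and so $\omega^2>\theta h(1-4h)/2\ge\theta/50$ by (5). This contradicts (6), because $8(\theta-1)^2\le\theta^3$ on $[1,2]$.

We now distinguish cases by the number of positive covariances.

**Case 0: No covariance is positive.** Let $S=p_1+p_2+p_3=U+2\delta+b$. By Slepian's inequality, $1-U'\le q_1q_2q_3\le(1-S/3)^3$. If $S\ge5U/4$, then concavity gives $U'\ge(1-(7/12)^3)\,U>4U/5$.

So $S<5U/4$. In particular, $\delta<1/8$ and $S^2\le U^2+\frac94(2\delta+b)$. With $\Delta=p_i-p_j$ and sums over the three pairs,

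$$\sum K=\frac{S^2}3-\sum\frac{\Delta^2}6-3\delta-b.$$

If $U\le1/5$, then $U-U'\le\delta+\sum K\le S^2/3<h$. So $U>1/5$.

For each pair put $z=5\omega$, so that $L\le K/2+K(1-z)/2$. Now (3) gives

$$U-U'\le\frac{U^2}6+\frac\delta4+\frac12\sum\Big(K(1-z)-\frac{\Delta^2}6\Big).\tag{7}$$

We show that each summand is at most $\frac1{45}-\frac\delta6$, a number which is at least $\frac1{720}$. This is clear for $z\ge1$, so let $z<1$. Put $N=q_iq_j$. Then $N>1/5$ by (5), and $K+\delta\le p_ip_j=z^2/(25N)$. Recall that $z^2(1-z)\le4/27$.

If $N\ge8/25$, then

$$K(1-z)\le\frac{z^2(1-z)(1-8\delta)}8\le\frac{1-8\delta}{54}\le\frac1{45}-\frac\delta6.$$

If $N<8/25$, we use $K(1-z)\le\frac4{675N}$ and

$$\Delta^2=1-2(p_ip_j+N)+(p_ip_j-N)^2\ge1-2N-\frac2{25N}.$$

The summand is then at most $\frac{13}{675N}+\frac N3-\frac16$. This convex function is below $\frac1{720}$ at both $N=1/5$ and $N=8/25$.

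Thus (7) gives $U-U'\le U^2/6+1/30$, which is at most $h$ for $1/5\le U\le1$. This is a contradiction.

**Case 1: Exactly one covariance, say $c_{12}$, is positive.** Raise $\rho_{13}$ and $\rho_{23}$ to 0. Slepian's inequality and $L_{12}\le0$ give

$$1-U'\le q_3\Pr[\ell_1=\ell_2=0]\le\big(1-(U+\delta)/2\big)^2,$$

since the two factors add up to at most $2-U-\delta$. If $\delta\ge0.106U$, then $U'\ge(1-0.447^2)\,U>4U/5$. So $\delta<0.106U$.

By (3), one of the other two pairs has $L>(h-\delta)/2>0.047U$. For this pair, $x>h-2L$. Since $L\le h$, we have $xy\ge(h-2L)(h-L)$, and (5) gives

$$K\le\tfrac94(h+L)^2-(h-2L)(h-L)=0.05U^2+1.5UL+0.25L^2 .$$

As $0.047<L/U\le0.2$, it follows that $\theta\le2.58U$. In particular $U>1/4$. The claim now yields $\theta>2$, and so $U>0.77$.

Put $A=0.106+0.047\theta\ge0.2$ and $A'=A+0.047\le0.28$. Then $x+K>UA$ and $y+K>1-U(1-A')$. Furthermore,

$$U\big(1-U(1-A')\big)-A'=(1-U)\big(U(1-A')-A'\big)\ge0.$$

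Hence $\omega>\sqrt{AA'}\ge A+0.022$, and

$$\omega+0.4/\theta>0.128+0.047\theta+0.4/\theta\ge0.128+2\sqrt{0.0188}>0.4 .$$

This contradicts (6).

**Case 2: At least two covariances, say $c_{13}$ and $c_{23}$, are positive.** By (4), $a_1,a_2>h$. A covariance is at most the probability that both bits are 1 times the probability that both are 0. For $i=1,2$, this gives

$$\rho_{i3}^2\le\Pr[\ell_i=\ell_3=1]/p_i\le1-a_i/U\le4/5.$$

So Lemma 1b) yields $L_{13}+L_{23}\le-C/5$, where $C=c_{13}+c_{23}$.

Write $p=p_3$, $q=q_3$, $L=\max\{L_{12},0\}$ and $X=q\delta-pb_{12}$. Slepian's inequality gives $Z\ge p(\delta+b_{12}+L_{12})$. Hence (3) implies $h<X+qL-C/5$. Since $a_1+a_2\le U-p\le qU$, we also have

$$C\ge 2q\delta-p(a_1+a_2+2b_{12})\ge2X-5pqh.$$

Together, these show that $X>\frac53\big(h(1-pq)-qL\big)$. Using $\delta\ge X/q$ and (4), we obtain

$$\delta>\tfrac53\big(h(1+p^2)-L\big),\qquad a_1+a_2>2h+\tfrac C5>\tfrac83h-\tfrac23L-\tfrac53pqh,\qquad a_3>h-L .$$

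The three left-hand sides add up to at most $5h$, and $p^2-pq\ge-1/8$. So $5h>\frac{41}8h-\frac{10}3L$, and $L>0$.

Thus $c_{12}<0$, and this pair has $x>\frac53(h-L)\ge h-2L$. By (5),

$$K\le\frac{(7h+8L)^2}{36}-\frac53(h-L)^2=\frac{232hL+4L^2-11h^2}{36}<1.3\,UL .$$

So $1\le\theta<1.3U$. This gives $U>1/4$ and $\theta<2$, contradicting the claim. □

## 3 Threshold Rounding with Preprocessing

Fix $0<\varepsilon<1/12$. By negating all variables if necessary, we may assume that $T\le n/2$. The case $T=0$ is trivial, so let $T\ge1$.

The algorithm has three phases. The first makes the density bounded below by a constant. It adapts a reduction that Manurangsi [M] used for graphs.

**Phase 1: Greedy preprocessing**

If $n>\lceil T/\varepsilon\rceil$, let $H$ consist of $\lceil T/\varepsilon\rceil$ variables with the largest numbers of positive occurrences. Set all other variables to 0, simplify the clauses, and put aside those that are already decided. The remaining instance has $2\le n/T\le2/\varepsilon$.

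**Phase 2: Conditioning and rounding**

Let $R=\lceil16\varepsilon^{-12}\rceil$. Solve the Lasserre relaxation of level $O(R)$ with the constraint $\sum x_i=T$, as in [RT]. As usual, we neglect the arbitrarily small numerical error.

The solution consists of consistent distributions on all sets of at most $R+3$ variables. Under them, the probabilities of the clauses add up to at least the optimum. After conditioning on the values of at most $R$ variables, the covariance matrix is still positive semidefinite, and $\sum p_i=T$.

Choose $j\in\{0,\dots,R-1\}$ uniformly. Then, $j$ times, pick a uniformly random variable, sample its value, and condition on it. Apply threshold rounding to the resulting marginals and correlations. Call the outcome $z\in\{0,1\}^n$.

**Phase 3: Correcting**

If $\#z>T$, clear a uniformly random set of $\#z-T$ ones. If $\#z<T$, turn a uniformly random set of $T-\#z$ zeroes into ones.

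### Analyzing the Algorithm

**Lemma 3.** *Some assignment with $T$ ones that is compatible with phase 1 satisfies at least $(1-12\varepsilon)\,OPT$ clauses.*

*Proof.* Identify assignments with their sets of ones, and let $\mathrm{val}$ count satisfied clauses. A random set of size $T$ makes a negative literal true with probability at least 1/2. So at most $2\,OPT$ clauses contain a negative literal.

Let $X$ be optimal, $Y=X\cap H$ and $j=|X\setminus H|$. Let $d$ be the smallest number of positive occurrences of a variable in $H$. Then $\mathrm{val}(Y)+jd\ge OPT$. Also $\mathrm{val}(Y)\le3\,OPT$, since $X$ satisfies every positive clause that $Y$ satisfies.

Add to $Y$ a random $j$-element subset of $H\setminus Y$. Each element is chosen with probability $\beta=j/|H\setminus Y|\le\varepsilon$. In expectation, this destroys at most $2\varepsilon\,OPT$ satisfied clauses.

An unsatisfied clause with $w\le3$ positive literals in $H\setminus Y$ becomes satisfied with probability at least $w\beta(1-\beta)$. These numbers $w$ add up to at least $|H\setminus Y|\,d-9\,OPT$. The expected value is therefore at least

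$$\mathrm{val}(Y)+(1-\varepsilon)jd-11\varepsilon\,OPT\ge(1-12\varepsilon)\,OPT.\qquad\square$$

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for MAX-3-SATCC which outputs an assignment with exactly $T$ ones and satisfies at least $(4/5-\varepsilon)\,OPT$ clauses in expectation.*

*Proof.* Let $n$, $m$ and $OPT$ refer to the instance after phase 1. Conditioning preserves the probability of every clause in expectation. By Lemma 2, $z$ therefore satisfies at least $\frac45OPT$ clauses in expectation.

Conditioning on $x_i$ lowers the expected variance of $x_k$ by at least $4c_{ik}^2$. Variances are at most 1/4. At the time of rounding, the average of $c_{ik}^2$ over all $i,k$ thus has expectation at most $1/(16R)$. By Lemma 1a) and Jensen's inequality,

$$E\big[\,|\#z-T|\,\big]\le\Big(E\sum_{i,k}|c_{ik}|\Big)^{1/2}\le n\,(16R)^{-1/4}\le n\varepsilon^3/4 .$$

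Given $z$, phase 3 flips a fixed variable with probability at most $|\#z-T|/T$. A satisfied clause survives if one chosen true literal survives. Finally, a random feasible assignment shows that $OPT\ge mT/n$. So phase 3 loses at most $(n/T)^2(\varepsilon^3/4)\,OPT\le\varepsilon\,OPT$ clauses in expectation.

With Lemma 3, the overall ratio is at least $(4/5-\varepsilon)(1-12\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. □

## 4 Hardness below 7/8

Fix a rational $0<r<1/2$ and put $p=1/(2+2r)$. Define a distribution $\nu_r$ on $\{0,1\}^3$ by

$$\nu_r(100)=\nu_r(010)=\nu_r(001)=\frac{1-p}2,\qquad\nu_r(111)=\frac{3p-1}2 .$$

It always satisfies the clause $\ell_1\vee\ell_2\vee\ell_3$. Each bit has mean $p$, and any two have correlation $-r$.

Let $g_1,g_2,g_3$ be standard Gaussians with the same correlations, that is, $\rho_{ii}=1$ and $\rho_{ij}=-r$ for $i\ne j$. This matrix is positive definite. Define

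$$J(q_1,q_2,q_3)=\Pr[g_i\le\Phi^{-1}(q_i)\text{ for }i=1,2,3],\qquad J_r(q)=J(q,q,q).$$

The function $J$ is 1-Lipschitz in each argument and smooth on $(0,1)^3$. By Slepian's inequality, $J\le q_1q_2q_3$.

**Lemma 4.** *The function $J_r$ is increasing and convex. Moreover, at every point of $(0,1)^3$ and for all $c\in\mathbb R^3$,*

$$\sum_{i,j}\rho_{ij}\,c_ic_j\,\partial_i\partial_jJ\ \ge\ 0 .$$

*Proof.* With $t=\Phi^{-1}(q)$, we have

$$J_r'(q)=3\Pr[g_2,g_3\le t\mid g_1=t]=3\Pr[g_i+rg_1\le(1+r)t\text{ for }i=2,3].$$

This is positive and increasing in $t$.

For the second statement, let $F$ and $\psi$ be the distribution function and the density of $g$, and put $t_i=\Phi^{-1}(q_i)$. The density satisfies $\sum_j\rho_{ij}\partial_j\psi(x)=-x_i\psi(x)$. Fix $x_i=t_i$ and integrate over $x_j\le t_j$ for $j\ne i$. This gives

$$F_{ii}+t_iF_i=r\sum_{j\ne i}F_{ij},$$

where subscripts denote derivatives. By the chain rule, $\varphi(t_i)^2\,\partial_i^2J=F_{ii}+t_iF_i$. For $i\neq j$, it gives $\varphi(t_i)\varphi(t_j)\,\partial_i\partial_jJ=F_{ij}\ge0$. The sum in question therefore equals

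$$r\sum_{i<j}F_{ij}\Big(\frac{c_i}{\varphi(t_i)}-\frac{c_j}{\varphi(t_j)}\Big)^2\ge0.\qquad\square$$

Equip $\{0,1\}^R$ with the product measure in which every bit has mean $p$. The influence of coordinate $j$ on a function $f$ is $\mathrm{Inf}_j(f)=E[\mathrm{Var}_{x_j}f]$. Let $N_\gamma f(x)$ be the expectation of $f$ when each bit of $x$ is independently resampled with probability $1-\gamma$.

We use two standard facts for $0<\gamma<1$, see [O, Chapters 8–10].

- If $f$ has values in $[0,1]$, then $\sum_j\mathrm{Inf}_j(N_\gamma f)\le1/(1-\gamma)$.
- There is $\kappa=\kappa(p,\gamma)\in(0,1]$ such that $\|N_\gamma f\|_{2+\kappa}\le\|f\|_2$ for all $R$ and $f$ (hypercontractivity).

Let $x^1,x^2,x^3\in\{0,1\}^R$ be random strings whose columns $(x^1_j,x^2_j,x^3_j)$ are drawn independently from $\nu_r$.

**Lemma 5.** *For all $\gamma,\varepsilon\in(0,1)$, there is $\tau>0$, independent of $R$, with the following property. If $f:\{0,1\}^R\to[0,1]$ has $\mathrm{Inf}_j(N_\gamma f)\le\tau$ for all $j$, then*

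$$E\Big[\prod_{i=1}^3N_{\gamma^2}f(x^i)\Big]\ge J_r(E[f])-\varepsilon .$$

*Proof.* Put $\eta=\varepsilon/7$ and $\tilde f=\eta+(1-2\eta)N_{\gamma^2}f$. Let $E_j$ be conditional expectation given the first $j$ coordinates, and let $D_j=E_j-E_{j-1}$. Consider the martingale

$$M_j=\big(E_j\tilde f(x^1),E_j\tilde f(x^2),E_j\tilde f(x^3)\big)\in[\eta,1-\eta]^3 .$$

Given the first $j-1$ columns, the $i$-th entry of $M_j-M_{j-1}$ is a fixed multiple of $x^i_j-p$. Expand $J(M_j)$ around $M_{j-1}$ by Taylor's theorem. The linear term has mean 0, and the quadratic term has nonnegative mean by Lemma 4. The third derivatives of $J$ are bounded on $[\eta,1-\eta]^3$. Summing over $j$, we get a constant $B=B(r,\eta)$ with

$$E\Big[\prod_i\tilde f(x^i)\Big]\ge E[J(M_R)]\ge J_r(E[\tilde f])-B\sum_jE\big[|D_j\tilde f|^3\big].$$

The operators $D_j$ and $N_\gamma$ commute, and $|D_j\tilde f|\le1$. Also $\|D_jN_\gamma f\|_2^2\le\mathrm{Inf}_j(N_\gamma f)\le\tau$. By hypercontractivity,

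$$\sum_jE\big[|D_j\tilde f|^3\big]\le\sum_j\|D_jN_\gamma f\|_2^{2+\kappa}\le\tau^{\kappa/2}\,\mathrm{Var}[N_\gamma f]\le\tau^{\kappa/2}.$$

Choose $\tau$ with $B\tau^{\kappa/2}\le\eta$. Replacing $\tilde f$ by $N_{\gamma^2}f$ changes both the product and the value of $J_r$ by at most $3\eta$. □

A *unique game* is a bipartite multigraph in which each edge $(u,v)$ carries a permutation $\pi$ of $\{1,\dots,R\}$. A labeling $\sigma$ of the vertices satisfies this edge if $\sigma(v)=\pi(\sigma(u))$. The value of the game is the largest fraction of edges that one labeling satisfies. UGC [K] states that for every $\zeta>0$, there is $R$ such that distinguishing value at least $1-\zeta$ from value at most $\zeta$ is NP-hard.

**Lemma 6.** *Assume UGC and let $\varepsilon>0$. Given a list of positive clauses of length at most 3 on $n$ variables, it is NP-hard to distinguish the following cases:*

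*a) Some assignment with at most $pn$ ones violates at most a fraction $\varepsilon$ of the clauses.*

*b) For every $q$, every assignment with $qn$ zeroes violates at least a fraction $J_r(q)-\varepsilon$.*

*One may require $n$ to be divisible by any fixed integer.*

*Proof.* It is enough to obtain errors $O(\varepsilon)$. Choose a rational $\gamma<1$ with $1-\gamma^2\le\varepsilon$, and take $\tau$ from Lemma 5. Start from a unique game with $\zeta<\varepsilon\tau^2(1-\gamma)/4$, where we may assume $\tau\le1$.

We first build a weighted instance. Let $(u,v)$ be a uniformly random edge. For every right vertex $v$ and every $x\in\{0,1\}^R$, there is a variable $y_{v,x}$ of weight $\Pr[v]\Pr[x]$. Write $\pi x$ for the string with $(\pi x)_{\pi(j)}=x_j$. A random clause is generated as follows.

1. Pick $u$ with probability $\Pr[u]$, and three independent random edges $(u,v_i)$ at $u$, with permutations $\pi_i$.
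2. Draw $x^1,x^2,x^3$ as above. Resample every bit independently with probability $1-\gamma^2$, which gives $\tilde x^1,\tilde x^2,\tilde x^3$.
3. Output the clause $\bigvee_{i}y_{v_i,\pi_i\tilde x^i}$.

Suppose that a labeling $\sigma$ satisfies a fraction $1-\zeta$ of the edges. Put $y_{v,x}=x_{\sigma(v)}$. The ones have weight $p$. A clause is satisfied if its three edges are satisfied and no bit in column $\sigma(u)$ is resampled. So it is violated with probability at most $3\zeta+3\varepsilon$.

Now suppose that the value is at most $\zeta$. We allow fractional assignments. Let $f_v(x)\in[0,1]$ be the probability that $y_{v,x}$ is false, independently at each position of a clause. Let $q$ be the weighted average of these numbers. Define $f_u(x)=E[f_v(\pi x)]$, where the expectation is over a random edge at $u$. Then $E_u[E[f_u]]=q$, and the probability of a violated clause is

$$E_u\,E\Big[\prod_iN_{\gamma^2}f_u(x^i)\Big].$$

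Call $u$ *exceptional* if $\mathrm{Inf}_j(N_\gamma f_u)>\tau$ for some $j$, and label it with such a $j$. Influences are convex. So at least a fraction $\tau/2$ of the edges at $u$ have $\mathrm{Inf}_{\pi(j)}(N_\gamma f_v)\ge\tau/2$.

Each $v$ has at most $2/(\tau(1-\gamma))$ coordinates of influence at least $\tau/2$. Label $v$ with a random one of them, if there is any. If exceptional vertices had probability at least $\varepsilon$, this labeling would satisfy an expected fraction of at least $\varepsilon\tau^2(1-\gamma)/4>\zeta$ of the edges. Hence they have probability less than $\varepsilon$. By Lemma 5 and the convexity of $J_r$, a clause is violated with probability at least $J_r(q)-2\varepsilon$.

It remains to remove the weights. Let $M$ be $\lceil1/\varepsilon\rceil$ times the number of variables. Replace each variable of weight $\mu$ by $\lfloor M\mu\rfloor+1$ copies. All these numbers may be multiplied by a fixed integer. The shares of the copies differ from the weights by at most $\varepsilon$ in total variation.

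At each position of a clause, use an independent random copy. An assignment to the copies then acts as a fractional assignment. Finally, round the clause probabilities to a list of polynomial length, with error at most $\varepsilon$ in total variation.

Since $J_r$ is Lipschitz, b) holds with error $O(\varepsilon)$. In case a), we have at most $(p+\varepsilon)n$ ones, and clearing the surplus at random costs another $O(\varepsilon)$. □

To evaluate $J_r$, we integrate Plackett's identity from correlation 0 to correlation $-r$. With $t=\Phi^{-1}(q)$, this gives

$$J_r(q)=q^3-\frac3{2\pi}\int_0^r\frac{e^{-t^2/(1-x)}}{\sqrt{1-x^2}}\;\Phi\Big(t\sqrt{\frac{1+x}{(1-x)(1-2x)}}\Big)\,dx.\tag{8}$$

For $r=1/3$, we have $p=3/8$. At $q=5/8$, the integral evaluates numerically to about $0.2061$. Hence

$$\alpha_0:=1-J_{1/3}(5/8)\approx0.8543<0.855 .$$

For $t\ge0$, bound the exponential in (8) by 1 and use $\Phi(z)\le\frac12+z/\sqrt{2\pi}$. This yields

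$$J_r(q)\ge q^3-\frac3{4\pi}\arcsin r-\frac{3t}{(2\pi)^{3/2}}\arcsin\frac r{1-r}.$$

For $r=1/9$, we have $p=0.45$. At $q_0:=0.5374$, we have $0<t<0.1$, and so

$$J_{1/9}(q_0)>0.1552-0.0266-0.0024=0.1262.\tag{9}$$

**Theorem 2.** *Assume UGC, and fix $\varepsilon>0$ and a rational $\lambda\in(0,1)$. For instances of MAX-3-SATCC with $T=\lambda n$, in which clauses may be repeated, it is NP-hard to distinguish*

$$OPT\ge(1-\varepsilon)\,m\qquad\text{from}\qquad OPT\le0.874\,m .$$

*If $\lambda\le3/8$ or $\lambda\ge5/8$, then $0.874$ can be replaced by $\alpha_0+\varepsilon$. For $\lambda\le1/2$, only positive clauses are needed.*

*Proof.* By negating all variables, we may assume $\lambda\le1/2$. We also take $\varepsilon$ small. In the following, $n$ is the number of variables in the instance from Lemma 6.

Suppose first that $\lambda\le p$. Put $T=pn$, and add variables that occur in no clause until the density is $\lambda$. In case a), we get $OPT\ge(1-\varepsilon)m$, since additional ones do no harm. In case b), at least $(1-p)n$ original variables are false, so $OPT\le(1-J_r(1-p)+\varepsilon)m$.

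With $r=1/3$, this proves the statement for $\lambda\le3/8$. With $r=1/9$ and (9), it proves the statement for $\lambda\le0.45$.

Now let $0.45<\lambda\le1/2$, and keep $r=1/9$ and $p=0.45$. Add

$$n'=\frac{\lambda-p}{1-\lambda}\,n\le\frac n{10}$$

new variables, and put $T=pn+n'=\lambda(n+n')$. Give each new variable a positive unit clause, all with the same weight. Let the old clauses have total weight 1, and let the unit clauses have total weight $w:=J_{1/9}'(q_0)/10$. Repeating clauses realizes this proportion to any fixed accuracy.

In case a), set all new variables to 1 and use the remaining $pn$ ones on the old variables. At most a fraction $\varepsilon$ of the clauses is violated.

In case b), consider a feasible assignment in which a fraction $\xi$ of the new variables is false. Then at least a fraction $0.55-\xi/10$ of the old variables is false. Note that $q_0=0.55-0.126/10$. By Lemma 4, the violated weight is at least

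$$J_{1/9}(0.55-\xi/10)+w\xi-\varepsilon\ \ge\ J_{1/9}(q_0)-w(\xi-0.126)+w\xi-\varepsilon .$$

By (9), the right-hand side exceeds $0.126\,(1+w)+0.0002-\varepsilon$. For small $\varepsilon$, more than a fraction $0.126$ of all clauses is therefore violated. □

## Conclusion and Outlook

Under UGC, the ratio 7/8 for MAX-3-SAT does not survive a cardinality constraint of any fixed density. At density 1/2, the mechanism is visible in the last proof. Ones can be spent either on the unit clauses or on the clauses of length three, and an efficient algorithm cannot reach 7/8 on both.

We have not determined the optimal ratio for MAX-3-SATCC. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it lies between $0.8$ and $\alpha_0\approx0.8543$.

The estimates in Lemma 2 are not tight, and we conjecture that the algorithm of Section 3 is optimal. On the distribution $\nu_r$, threshold rounding succeeds with probability $1-J_r(1-p)$, which is exactly the hardness bound obtained from $\nu_r$. The two sides would therefore meet if the worst distribution in Lemma 2 were one of the $\nu_r$. This is an inequality in seven real variables, and we leave it open.

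The optimal ratio at density 1/2 is also open. Our proof for that density relies on repeated unit clauses, so it does not cover inputs in which every clause occurs only once.
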